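\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\lVert#1\rVert_{\mathrm{av}}}
\newcommand{\Av}[1]{\Bigl\lVert#1\Bigr\rVert_{\mathrm{av}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Neuc-MDS: Tight Hardness of Eigenvalue Selection\\ in Non-Euclidean Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

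\begin{document}
\maketitle

\begin{abstract}
We determine how well STRESS can be minimized in polynomial time by selecting or reweighting $k$ eigenvalues of the Gram matrix of $n$ points. The algorithms Neuc-MDS and Neuc-MDS$^+$ of Deng et al.\ minimize two of the three terms of STRESS, which gives them approximation ratio $n/2$. We prove that this is best possible up to a constant factor: a ratio of $cn$ is NP-hard for both problems, even on metric inputs. We then find the exact threshold for inputs with delocalized eigenvectors. If every eigenvector has kurtosis at most a constant $\kappa>1$, the ratio $(\kappa+1)/2-\eps$ is NP-hard and the ratio $(\kappa+1)/2+\eps$ is attainable in polynomial time. On such inputs Neuc-MDS and Neuc-MDS$^+$ can still lose a factor $\Omega(n)$.
\end{abstract}

\section{Introduction}

Dissimilarities that come from graphs, noisy measurements or human judgments are rarely Euclidean. The standard way to turn them into coordinates is nevertheless spectral: form a Gram matrix, keep $k$ eigenvectors, and scale each by the square root of its eigenvalue~\cite{Torgerson}. When the eigenvalues have both signs, it is no longer clear which ones to keep or how to scale them. This paper asks how well an efficient algorithm can make these two decisions.

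\textbf{Background on Neuc-MDS.} The quality of an embedding is measured by \emph{STRESS}, the squared Frobenius distance between the input and output dissimilarity matrices. Sonthalia, Van Buskirk, Raichel and Gilbert~\cite{SVRG} split the STRESS of classical multidimensional scaling (MDS) into three terms. Deng, Gao, Lu, Luo, Sun and Xin~\cite{Neuc} extended this decomposition, $C_1+C_2+C_3$, to embeddings with an indefinite bilinear form, in which negative eigenvalues can be kept. The terms $C_1$ and $C_2$ depend only on the eigenvalues. Their algorithm Neuc-MDS finds the $k$ eigenvalues that minimize $C_1+C_2$, and their algorithm Neuc-MDS$^+$ does the same when the kept eigenvalues may also be changed.

The term $C_3$ depends on the eigenvectors, and neither algorithm looks at it. A heuristic in~\cite{SVRG} suggests that it is small when the eigenvectors are spread out like random vectors. The experiments in~\cite{Neuc}, however, include datasets on which it matters. The natural next step would be to choose the eigenvalues with all three terms in view.

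\textbf{Our Contributions.} We show how much can be gained by this step. Each ratio below compares the full STRESS of an algorithm with that of the best selection, or the best reweighting, of $k$ eigenvalues.

\begin{itemize}[leftmargin=*]
\item In the worst case only a constant factor can be gained. Neuc-MDS and Neuc-MDS$^+$ have ratio at most $n/2$, and a ratio of $cn$ is NP-hard for an absolute constant $c>0$ (Theorem~\ref{thm:linear}).

\item For delocalized eigenvectors there is a sharp threshold. Suppose that $n\sum_a u(a)^4\le\kappa$ for each unit eigenvector $u$. For every constant $\kappa>1$ it is NP-hard to beat the ratio $(\kappa+1)/2$ by any fixed amount (Theorem~\ref{thm:sharp}), and a polynomial-time algorithm comes arbitrarily close to it (Theorem~\ref{thm:alg}). At the Gaussian value $\kappa=3$ the threshold is $2$.

\item The linear barrier for selection comes from negative eigenvalues. It holds for metric inputs, whereas Euclidean inputs admit ratio $2+\eps$ (Proposition~\ref{prop:euclid}). For reweighting it holds on Euclidean inputs too.

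\item Delocalization does not make $C_3$ negligible. For every $\kappa>1$, Neuc-MDS and Neuc-MDS$^+$ can be worse than the zero-dimensional embedding by a factor $\Omega(n)$ (Proposition~\ref{prop:paradox}).
\end{itemize}

\section{Related Work}

We know of no earlier hardness result for selecting or reweighting eigenvalues under STRESS. Three lines of work are close.

\textbf{Optimizing STRESS.} The closest papers are~\cite{SVRG,Neuc}, whose algorithms optimize lower bounds on STRESS; see~\cite{survey} for a recent survey. When the coordinates are free, there are numerical methods for the squared-distance objective~\cite{QY}, NP-hardness results for several Euclidean objectives~\cite{CD,DHKLU}, and additive approximation schemes in fixed dimension~\cite{DHKLU,ABH}. Those results do not apply to embeddings that keep the eigenvectors of the input.

\textbf{Sparse Regression.} Reweighting is a special case of sparse least squares. The general problem is hard to approximate~\cite{FKT,PSZ}, there is a conditional lower bound in terms of the condition number~\cite{LMW}, and the ridge version is NP-hard even for designs of rank two~\cite{YL}. These reductions choose the design matrix freely. Here it is determined by the entrywise square of an orthogonal matrix, and all the eigenvectors are available to the algorithm. Thus we cannot build a few useful eigenvectors and complete the basis arbitrarily.

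\textbf{Techniques.} Our set systems use Feige's idea of attaching partitions to a multi-prover game~\cite{Feige}, starting from the coloring game of~\cite{FHKS}. Our eigenbasis starts from a product of Hadamard blocks along a bipartite graph, known in design theory as weaving~\cite{Craigen}. The algorithm uses the perspective relaxation (see~\cite{XD}). Its rounding step is a deterministic variant of Bansal's sub-isotropic rounding~\cite{Bansal}. Proposition~\ref{prop:euclid} combines a convex relaxation in the style of~\cite{Skutella} with pipage rounding~\cite{AS}.

\section{Spectral Embedding with Bilinear Forms}

Let $D\in\R^{n\times n}$ be symmetric with zero diagonal. Its entries play the role of squared distances. Let $C=I-\frac1n\one\one^T$ and let $B=-\frac12CDC$ be the Gram matrix. We call $D$ \emph{metric} if the square roots of its entries form a metric, and \emph{Euclidean} if $B$ is positive semi-definite.

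The vector $u_0=\one/\sqrt n$ lies in the kernel of $B$. It contributes to no dissimilarity, so we leave it out, also when running the algorithms of~\cite{Neuc}. Let $u_1,\dots,u_{n-1}$ complete it to an orthonormal eigenbasis, with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_{n-1})$ in any order. For $x\in\R^{n-1}$ put
\[
D_x(a,a')=\sum_{i}x_i\,\bigl(u_i(a)-u_i(a')\bigr)^2 .
\]
This is the dissimilarity matrix of the points with coordinates $\sqrt{|x_i|}\,u_i(a)$ under the diagonal bilinear form with entries $\operatorname{sign}(x_i)$. Its dimension is the number of nonzero entries of $x$, and $D_\lambda=D$.

\begin{definition}[Eigenvalue Selection and Reweighting]
Given $D$, an eigenbasis as above, and $k\le n-1$, the problem \textsc{Reweighting} is to minimize the STRESS $\norm{D_x-D}_F^2$ over all $x$ with at most $k$ nonzero entries. The problem \textsc{Selection} requires in addition that $x_i\in\{0,\lambda_i\}$ for all $i$.
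\end{definition}

In our hard instances $B$ has $n$ distinct eigenvalues, so $D$ determines the eigenbasis up to signs. All their data are rational. The good solutions use exactly $k$ eigenvalues, so the lower bounds also hold if ``at most $k$'' is replaced by ``exactly $k$''.

For a function $f$ on a finite set, let $\av f^2$ be the average of $f^2$. Define the \emph{profile} of $u_i$ and the \emph{kurtosis} of the input by
\[
\psi_i(a)=n\,u_i(a)^2-1,\qquad
\kappa(D)=\max_i\; n\sum_a u_i(a)^4=1+\max_i\av{\psi_i}^2 .
\]
Always $1\le\kappa(D)\le n$. A uniformly random unit vector orthogonal to $\one$ has expected kurtosis $3(n-1)/(n+1)$.

\section{Lower Bounds for Non-Euclidean MDS}

We first express STRESS through the profiles. We then state the two lower bounds and derive both from one reduction.

\subsection{Error Analysis}

For $\Delta\in\R^{n-1}$ let
\[
F_0(\Delta)=\norm\Delta^2+(\one^T\Delta)^2,\qquad
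F(\Delta)=F_0(\Delta)+\frac12\Av{\sum_i\Delta_i\psi_i}^2 .
\]
Note that $\sqrt F$ is a norm. In the notation of~\cite{Neuc}, $4F_0(\lambda-x)=C_1+C_2$, and the last term of $F$ is $C_3/4$. The identity below is their decomposition. Appendix~\ref{app:error} has a short proof of the whole statement.

\begin{proposition}\label{prop:error}
We have $\norm{D_x-D}_F^2=4F(\lambda-x)$ and
$F_0(\Delta)\le F(\Delta)\le F_0(\Delta)+\frac{n-2}2\norm\Delta^2$. In particular, $F(\Delta)\le\frac n2F_0(\Delta)$ and $F(\Delta)\le\frac{3n}2\norm\Delta^2$.
\end{proposition}

Neuc-MDS minimizes $F_0(\lambda-x)$ over all selections, and Neuc-MDS$^+$ minimizes it over all reweightings~\cite[Sections 4.2 and 5]{Neuc}. Hence they have ratio at most $n/2$ for their respective problems. If $\kappa(D)=1$, all profiles vanish and both algorithms are exact.

\subsection{Hardness of Approximation}

\begin{theorem}\label{thm:linear}
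There is a constant $c>0$ such that it is NP-hard to approximate either of the following within a factor $cn$: \textsc{Selection} on metric inputs, and \textsc{Reweighting} on Euclidean inputs.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix $\kappa>1$ and $\eps>0$. On inputs with $\kappa(D)\le\kappa$, it is NP-hard to approximate either of the following within a factor $(\kappa+1)/2-\eps$: \textsc{Selection} on metric inputs, and \textsc{Reweighting} on Euclidean inputs.
\end{theorem}

The constant has a simple meaning. Suppose that the error is $1$ on $m$ eigenvectors and that the trace term is cancelled. If their profiles sum to zero, then $F\approx m$. If their profiles are orthogonal, then $F\approx m+m(\kappa-1)/2$. We show that it is NP-hard to tell whether some choice cancels completely or no choice does much better than orthogonal profiles.

A \emph{regular system} is a list of subsets $S_1,\dots,S_M$ of a finite set $\Omega$ such that each set has $s$ elements and each element lies in $t$ sets. Put
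\[
q=\frac{|\Omega|}s=\frac Mt,\qquad \phi_\tau=q\,\one_{S_\tau}-1\quad(\tau\in[M]).
\]
Then $\sum_\tau\phi_\tau=0$ and $\av{\phi_\tau}^2=q-1$. The first lemma builds a complete eigenbasis in which every profile is close to one of the $\phi_\tau$. It is proved in Appendix~\ref{app:basis}.

\begin{lemma}[From sets to eigenvectors]\label{lem:basis}
Take a regular system in which $q$ is the square of a rational, and a Hadamard matrix whose order $h\ge20$ is divisible by $s$ and $t$. Let $n=qh^2$. In time polynomial in $n$ one can construct a rational orthonormal basis $u_0=\one/\sqrt n,u_1,\dots,u_{n-1}$ of $\R^n$ and a map $\tau:\{0,\dots,n-1\}\to[M]$ as follows. The preimages under $\tau$, called classes, all have size $h^2/t$, and:
\begin{enumerate}[label=(\roman*)]
\item for every $\Delta\in\R^{n-1}$, the numbers $\av{\sum_i\Delta_i\psi_i}$ and $\av{\sum_i\Delta_i\phi_{\tau(i)}}$ differ by at most $\frac7h\sqrt{F_0(\Delta)}$;
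\item if $R\subseteq[n-1]$ contains exactly a quarter of each class, then $\sum_{i\in R}u_i(a)^2\le\frac13$ for every $a$.
\end{enumerate}
\end{lemma}

Let $F^\circ$ denote $F$ with each $\psi_i$ replaced by $\phi_{\tau(i)}$. Part (i) gives
\begin{equation}\label{eq:transfer}
\bigl|\sqrt{F(\Delta)}-\sqrt{F^\circ(\Delta)}\bigr|\le\frac5h\sqrt{F^\circ(\Delta)},
\qquad \av{\psi_i}\le\sqrt{q-1}+\frac{10}h .
\end{equation}
The error does not grow with the size of the system. This is what allows $h$ to be a constant in the proof of Theorem~\ref{thm:linear}.

Suitable Hadamard matrices are available. By Linnik's theorem~\cite{Linnik}, for every $N\ge2$ there is a prime $\ell\le N^{O(1)}$ with $4N\mid\ell+1$. Paley's construction~\cite{Paley} then gives a Hadamard matrix of order $\ell+1$ in time $N^{O(1)}$.

The second lemma supplies the set systems. It is proved in Appendix~\ref{app:sets}.

\begin{lemma}[Hard set systems]\label{lem:sets}
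Fix a rational $\eta\in(0,\frac13]$ and one of the following two cases.
\begin{enumerate}[label=(\alph*)]
\item The ratio $q>1$ is a fixed square of a rational, $m\ge q/\eta$, and $\gamma=q-1$.
\item The ratio $q=m$ is a perfect square, $s$ and $t$ are bounded in terms of $\eta$, and $\gamma=m/2$.
\end{enumerate}
Given a regular system and an integer $m\le M$ of the chosen kind, it is NP-hard to distinguish:
\begin{description}
\item[\textsc{Yes}:] there are $m$ distinct indices $\tau$ whose functions $\phi_\tau$ sum to zero;
\item[\textsc{No}:] for every $K\in[m,3m]$ and every $z\in\R^M$ with at most $K$ nonzero entries,
\[
\Av{\sum_\tau z_\tau\phi_\tau}^2\ge(1-\eta)^2\,\gamma\,\frac{(\one^Tz)^2}K .
\]
\end{description}
\end{lemma}

\subsection{The Reduction}

\begin{proof}[Proof of Theorems~\ref{thm:linear} and~\ref{thm:sharp}]
Take a system from Lemma~\ref{lem:sets} with $\eta$ small. Below, $O(\cdot)$ hides absolute constants. Choose a Hadamard order $h$ divisible by $8st$ such that $h\ge10/\eta$ and $n=qh^2\ge32m/\eta^2$. We can take $h$ of polynomial size in case (a), and bounded in terms of $\eta$ in case (b). Apply Lemma~\ref{lem:basis}. It remains to choose $\lambda$ and $k$. The input is then $D=D_\lambda$, whose Gram matrix is $\sum_i\lambda_iu_iu_i^T$.

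\emph{A background spectrum.} In class $\tau$ choose a set $R_\tau$ that contains a quarter of the class and avoids the index $0$. Let $\mu\in\R^{n-1}$ equal $8m/n$ on half of each $R_\tau$ and $0$ elsewhere. Choose an index $i_\tau$ in the other half of $R_\tau$. Put $P=\{i_1,\dots,i_M\}$, $R=\bigcup_\tau R_\tau$ and $J=[n-1]\setminus R$. Since $\mu$ has the same sum on every class,
\[
\one^T\mu=m,\qquad \sum_i\mu_i\phi_{\tau(i)}=0,\qquad \norm\mu^2=\frac{8m^2}n\le\frac{\eta^2m}4 .
\]
To separate equal eigenvalues we will add $\xi_i=i/n^3$. For $w\in\R^{n-1}$ define
\[
G(w)=\norm w^2+(\one^Tw-m)^2+\frac12\Av{\sum_iw_i\phi_{\tau(i)}}^2 .
\]
The quantities $G(w)$ and $F^\circ(w-\mu)$ differ only in their first terms, so their square roots differ by at most $\norm\mu$. If $\xi'$ is obtained from $\xi$ by setting some entries to zero, then $\sqrt{F(\xi')}\le2/n$ by Proposition~\ref{prop:error}. Together with~\eqref{eq:transfer}, this gives
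\begin{equation}\label{eq:G}
F\bigl(\pm(w-\mu)+\xi'\bigr)=(1\pm O(\eta))\,G(w)\qquad\text{whenever }G(w)\ge m/2 .
\end{equation}

In the \textsc{Yes} case, let $T^*\subseteq P$ consist of the indices $i_\tau$ of the $m$ cancelling sets. Then $G(\one_{T^*})=m$. In the \textsc{No} case, let $\alpha=1+(1-\eta)^2\gamma/2$. Suppose that $w$ has at most $K$ nonzero entries, with $m\le K\le3m$. Apply Cauchy--Schwarz to $\norm w^2$ and Lemma~\ref{lem:sets} to the class sums of $w$. We get
\begin{equation}\label{eq:no}
G(w)\ge\alpha\,\frac{(\one^Tw)^2}K+(\one^Tw-m)^2 .
\end{equation}
Put $G_0=\alpha m^2/(m+\alpha)$, and note that $m/2\le G_0\le\min\{\alpha m,m^2\}$.

\emph{The instance of \textsc{Reweighting}.} Let
\[
\lambda=\mu+\xi,\qquad k=m .
\]
These eigenvalues are positive and distinct, so $D$ is Euclidean. A solution $x$ has error $\lambda-x=-(x-\mu)+\xi$. In the \textsc{Yes} case, $x=\one_{T^*}$ has $G(x)=m$. In the \textsc{No} case, \eqref{eq:no} with $K=m$ gives
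\[
G(x)\ge\min_{\sigma\in\R}\bigl[\alpha\sigma^2/m+(\sigma-m)^2\bigr]=G_0 .
\]

\emph{The instance of \textsc{Selection}.} Let
\[
\lambda=\one_P-\mu+n^3\one_J+\xi,\qquad k=|J|+M-m .
\]
These eigenvalues are nonzero and distinct. Consider a selection that keeps the index set $W$. If it drops an index of $J$, then $F\ge n^6\ge G_0$. Otherwise put $T=P\setminus W$ and $W'=W\setminus(P\cup J)$. From $|W|\le k$ we get $|W'|\le|T|-m$, and in particular $|T|\ge m$. Writing $\odot$ for the entrywise product, the error is
\[
\lambda-x=(w-\mu)+\xi',\qquad w=\one_T+\mu\odot\one_{W'} .
\]
In the \textsc{Yes} case, $W=J\cup(P\setminus T^*)$ gives $G(w)=m$. In the \textsc{No} case, note that $\one^Tw\ge|T|$ and that $w$ has at most $2|T|-m$ nonzero entries. If $|T|>2m$, then $G(w)\ge m^2\ge G_0$. If $|T|\le2m$, then \eqref{eq:no} gives
\[
G(w)\ge\alpha\,\frac{|T|^2}{2|T|-m}\ge\alpha m\ge G_0 .
\]

This input is metric. For $a\ne a'$ the numbers $(u_i(a)-u_i(a'))^2$ sum to $2$. By Lemma~\ref{lem:basis}(ii), those with $i\in R$ sum to at most $4/3$. Since the entries of $\lambda-n^3\one_J$ have absolute value at most $2$, we obtain $\frac23n^3-4\le D(a,a')\le2n^3+4$. Thus the square roots of the off-diagonal entries are within a factor $2$ of each other, and they satisfy the triangle inequality.

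\emph{The gap.} By~\eqref{eq:G}, in both problems the optimal value of $F$ is at most $(1+O(\eta))m$ in the \textsc{Yes} case and at least $(1-O(\eta))G_0$ in the \textsc{No} case. The ratio of these bounds is
\[
(1-O(\eta))\,\frac{\alpha m}{m+\alpha}.
\]
In case (b), fix $\eta$ so that the first factor is at least $1/2$. Since $\alpha\ge m/9$, the ratio is at least $m/20=n/(20h^2)$. As $h$ is bounded, Theorem~\ref{thm:linear} follows.

In case (a), choose a rational square $q$ with $\max\{1,\kappa-\eps\}<q<\kappa$. Since $\alpha\le q\le\eta m$, the ratio is at least $(1-O(\eta))(q+1)/2$. For small $\eta$ this exceeds $(\kappa+1)/2-\eps$, and \eqref{eq:transfer} gives $\kappa(D)\le1+(\sqrt{q-1}+\eta)^2\le\kappa$. Theorem~\ref{thm:sharp} follows.
\end{proof}

\begin{remark}
The set $J$ serves only to make the input metric. With $J=\emptyset$ both instances have $k\le M$, and in case (a) we may take $h\ge M^{1/\delta}$ for any fixed $\delta>0$. So Theorem~\ref{thm:sharp} also holds for $k\le n^\delta$, provided that \textsc{Selection} is allowed non-metric inputs.
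\end{remark}

\section{Beyond the Eigenvalues: A Matching Algorithm}

We now show that the constant in Theorem~\ref{thm:sharp} is optimal. As in~\cite{Neuc}, we treat eigendecompositions as exact. The proofs for this section are in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:alg}
For every $\eps\in(0,1)$, \textsc{Selection} and \textsc{Reweighting} can be approximated within a factor $(1+\eps)(\kappa(D)+1)/2$ in deterministic time $n^{O(1/\eps^4)}$.
\end{theorem}

Think of keeping eigenvector $i$ with probability $y_i$ and weight $\theta_i$. The mean weight is $\bar x_i=y_i\theta_i$, and its variance is $\bar x_i^2(1/y_i-1)$. We minimize the error of the mean plus the total variance:
\begin{equation}\label{eq:relax}
\min\; F(\lambda-\bar x)+\sum_i\bar x_i^2\Bigl(\frac1{y_i}-1\Bigr)
\qquad\text{subject to}\quad y\in[0,1]^{n-1},\quad \sum_iy_i\le k .
\end{equation}
Here $y_i=0$ forces $\bar x_i=0$ and contributes no variance. For \textsc{Selection} we add the constraints $\bar x_i=\lambda_iy_i$. Independent rounding would pay for the variance in all three terms of $F$. Algorithm~\ref{alg} holds the trace fixed while rounding, and so pays only in the first and third.

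\begin{algorithm}[ht]
\caption{Choosing eigenvalues for the full STRESS}\label{alg}
Guess the $O(1/\eps^4)$ indices on which an optimal solution has large error, and which of them it keeps\;
Solve \eqref{eq:relax} subject to the guess, and set $\theta_i=\bar x_i/y_i$\;
\While{at least $2+2/\eps$ coordinates of $y$ are fractional}{
Move $y$ along a line that fixes $\sum_iy_i$ and $\sum_iy_i\theta_i$ until one more coordinate is integral, without increasing the potential \eqref{eq:potential}\;
}
Output $x_i=\theta_i$ if $y_i=1$, and $x_i=0$ otherwise\;
\end{algorithm}

Without negative eigenvalues, selection needs no assumption on the eigenvectors.

\begin{proposition}\label{prop:euclid}
On Euclidean inputs, \textsc{Selection} has a polynomial-time $(2+\eps)$-approximation.
\end{proposition}

Finally, on inputs of bounded kurtosis Theorem~\ref{thm:alg} improves the ratio of the algorithms of~\cite{Neuc} from linear to constant.

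\begin{proposition}\label{prop:paradox}
For every $\kappa>1$ there is $c_\kappa>0$ such that, for infinitely many $n$, some input $(D,k)$ with $D\ne0$ and $\kappa(D)\le\kappa$ makes both Neuc-MDS and Neuc-MDS$^+$ return STRESS at least $c_\kappa n\norm D_F^2$.
\end{proposition}

The solution $x=0$ has STRESS $\norm D_F^2$. Hence the growth of STRESS with dimension, which \cite{Neuc} calls the dimensionality paradox and removes on its datasets, can still occur in the worst case.

\section{Discussion and Conclusion}

Unless $\mathrm P=\mathrm{NP}$, no efficient rule for selecting or reweighting eigenvalues improves the worst-case ratio of Neuc-MDS or Neuc-MDS$^+$ by more than a constant factor. For bounded kurtosis the approximation threshold is exactly $(\kappa+1)/2$. The kurtosis can be computed in $O(n^2)$ time from the eigendecomposition, so the guarantee of Theorem~\ref{thm:alg} can be read off from any given input.

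Our lower bounds concern the two families of embeddings over which \cite{Neuc} optimizes. They do not cover algorithms that move away from the eigenvectors of $B$, and they give a reason to study such algorithms. The constant $c$ in Theorem~\ref{thm:linear} is very small, and its best value is open. The exponent in Theorem~\ref{thm:alg} is too large for practice; that theorem serves to locate the threshold.

\appendix

\section{Proof of the Error Analysis}\label{app:error}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Let $\Delta=\lambda-x$ and $E=\sum_i\Delta_iu_iu_i^T$. The $(a,a')$ entry of $D-D_x$ is $E_{aa}+E_{a'a'}-2E_{aa'}$. Since $E\one=0$, squaring and summing gives
\[
\norm{D-D_x}_F^2=4\norm E_F^2+2(\tr E)^2+2n\sum_aE_{aa}^2 .
\]
Let $f=\sum_i\Delta_i\psi_i$. Then $f$ has mean zero and $nE_{aa}=\tr E+f(a)$, so the last term equals $2(\tr E)^2+2\av f^2$. As $\norm E_F=\norm\Delta$ and $\tr E=\one^T\Delta$, the identity follows.

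Because $f$ has mean zero, $\norm{C\Diag(f)C}_F^2=(1-2/n)\sum_af(a)^2=(n-2)\av f^2$. Also $E=CEC$. Therefore
\[
\av f^2=\sum_aE_{aa}f(a)=\langle E,\,C\Diag(f)C\rangle\le\sqrt{n-2}\,\norm\Delta\,\av f ,
\]
so $\av f^2\le(n-2)\norm\Delta^2$. The last bound of the proposition uses $(\one^T\Delta)^2\le(n-1)\norm\Delta^2$.
\end{proof}

\section{Construction of the Eigenbasis}\label{app:basis}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Replace each element by $h/s$ copies and each set by $h/t$ copies. The incidence graph of the copies is bipartite and $h$-regular, with $qh$ vertices on each side. By K\H{o}nig's theorem it has a proper edge coloring $\chi$ with colors $1,\dots,h$, and every vertex sees each color once. Let $H$ be the Hadamard matrix. Change the signs of its rows so that its first column is $\one$. The other columns then sum to zero.

\emph{A basis with exact profiles.} Define an $n\times n$ matrix $V$. Its rows are the pairs $(\omega,j)$ and its columns are the pairs $(S,l)$, where $\omega$ is a copy of an element, $S$ is a copy of a set, and $j,l\in[h]$. Put
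\[
V_{(\omega,j),(S,l)}=
\begin{cases}
\frac1h\,H_{j,\chi(\omega S)}\,H_{l,\chi(\omega S)}&\text{if }\omega\in S,\\
0&\text{otherwise.}
\end{cases}
\]
Consider the inner product of columns $(S,l)$ and $(S',l')$. If $S\ne S'$, then $\chi(\omega S)\ne\chi(\omega S')$ for every common neighbor $\omega$, and the sum over $j$ vanishes. If $S=S'$, the inner product is $\frac1h\sum_cH_{l,c}H_{l',c}$, which is $1$ for $l=l'$ and $0$ otherwise. Thus $V$ is orthogonal. In the sum of the entries of a column, only the edge of color $1$ contributes, so each column sums to $1$.

Call the columns $v_0,\dots,v_{n-1}$, and let $\tau(i)$ be the index of the original set behind column $i$. Each class has size $h^2/t$. Since $n/h^2=q$, at a row $a=(\omega,j)$ we have exactly
\begin{equation}\label{eq:exact}
n\,v_i(a)^2-1=\phi_{\tau(i)}(\omega).
\end{equation}
Every element of $\Omega$ gives rise to the same number of rows. So we may regard the $\phi_\tau$ as functions of $a$ without changing any average.

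\emph{Centering.} Let $u_0=\one/\sqrt n$, so that $\langle v_i,u_0\rangle=1/\sqrt n$ for all $i$. The reflection that exchanges $v_0$ and $u_0$ maps $v_i$, for $i\ge1$, to
\[
u_i=v_i-e,\qquad e=\frac{u_0-v_0}{\sqrt n-1}.
\]
The vectors $u_0,\dots,u_{n-1}$ are orthonormal, and they are rational because $\sqrt n$ is. From $\sqrt n\ge h\ge20$ we get $\norm e_\infty\le3/(h\sqrt n)$. By~\eqref{eq:exact},
\[
\sum_{i\ge1}\Delta_i\bigl(\psi_i-\phi_{\tau(i)}\bigr)(a)=-2n\,e(a)\sum_{i\ge1}\Delta_iv_i(a)+n\,e(a)^2\,\one^T\Delta .
\]
Since $\av{\sum_i\Delta_iv_i}=\norm\Delta/\sqrt n$, the norm $\av\cdot$ of this function is at most
\[
\frac6h\norm\Delta+\frac9{h^2}\,|\one^T\Delta|\le\frac7h\sqrt{F_0(\Delta)} .
\]
This proves (i). For (ii), note that $v_i(a)^2$ depends on $i$ only through its class, so $\sum_{i\in R}v_i(a)^2=1/4$. By the triangle inequality,
\[
\Bigl(\sum_{i\in R}u_i(a)^2\Bigr)^{1/2}\le\frac12+\sqrt{\frac n4}\,\norm e_\infty\le\frac12\Bigl(1+\frac3{20}\Bigr)<\frac1{\sqrt3}.\qedhere
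\]
\end{proof}

\section{Construction of the Hard Set Systems}\label{app:sets}

\subsection{Label Cover}

A Label Cover instance consists of a bipartite graph with sides $X$ and $Y$, label sets $\Sigma$ for $X$ and $\Sigma'$ for $Y$, and a map $\pi_{xy}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $xy$ if $\pi_{xy}$ sends the label of $x$ to the label of $y$. The \emph{value} is the largest fraction of edges that one labeling satisfies. We need the following standard form of its hardness.

\begin{lemma}\label{lem:lc}
For every $\nu>0$ it is NP-hard to distinguish value $1$ from value at most $\nu$, even if $|X|=|Y|$, the graph is $d$-regular, each $\pi_{xy}$ is exactly $|\Sigma|/|\Sigma'|$-to-one, and $d,|\Sigma|,|\Sigma'|$ depend only on $\nu$.
\end{lemma}

\begin{proof}
By~\cite{FHKS}, there is $\delta_0>0$ for which it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic. Let the left side be the edges of such a graph, each labeled by one of the six proper colorings of its endpoints. Let the right side be the vertices, labeled by colors. Join each edge to its endpoints, with the restriction maps, which are two-to-one. The value is $1$ or at most $1-\delta_0/2$.

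By the parallel repetition theorem~\cite{Raz}, the $N$-fold product has value $1$ or at most $2^{-\Omega(N)}$. Its left degree is $2^N$ and its right degree is $5^N$. Replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. The two sides now have equal size, and all degrees are $10^N$. The value is unchanged, because each original vertex can take the label of a random copy.
\end{proof}

\subsection{The Set System}

In case (a) write $q=r/b$ with integers $1\le b<r$. In case (b) let $r=2$ and $b=1$. Put $p=b/r$. Choose an integer $L$ and then $\nu>0$ so that
\begin{equation}\label{eq:params}
\frac{3r}L+r^2L^2\nu\le\frac{\eta^3}8 .
\end{equation}
Take an instance from Lemma~\ref{lem:lc}. Let $\mathcal V=X\times[r]$ and $m=|\mathcal V|$. Passing to disjoint copies of the instance preserves its value. Using polynomially many copies, we arrange in case (a) that $m\ge q/\eta$ and that $m-1$ is prime, by Linnik's theorem. In case (b) we arrange that $m$ is a perfect square, and we put $q=m$. In both cases
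\[
\gamma=q(1-p)\le q-1 .
\]

Split the edges into $d$ perfect matchings. Let $c\in[d]^r$ and $v=(x,j)\in\mathcal V$, and let $y$ be the partner of $x$ in matching number $c_j$. We say that $v$ belongs to the \emph{star} of $y$ under $c$, and that the label $\sigma$ of $v$ \emph{projects} to $(y,\pi_{xy}(\sigma))$. For each $c$ the stars partition $\mathcal V$, and each star has one member for every $j\in[r]$.

There is one set $S_{v,\sigma}$ for each $v\in\mathcal V$ and $\sigma\in\Sigma$, so $M=m|\Sigma|$. The elements are of two kinds.

\emph{Tests.} A test is a triple $(c,Y',g)$ with $c\in[d]^r$. In case (a), $Y'=Y$. In case (b), $Y'$ ranges over the singletons of $Y$. In both cases $|Y'|/|Y|=1/(qp)$. The function $g$ maps $Y'\times\Sigma'$ to the $b$-subsets of $[r]$, and it ranges over a family whose values are uniform and pairwise independent. For this family, write the argument as a shortest fixed-length bit string and take all affine functions of the bits modulo $\binom rb$. Its size is polynomial in $|Y'\times\Sigma'|$. The test lies in $S_{(x,j),\sigma}$ if, under $c$, the label projects to a pair $(y,\sigma')$ with $y\in Y'$ and $j\in g(y,\sigma')$.

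\emph{Guards.} A guard is a subset $Q\subseteq\mathcal V$ of size $m/q$, and it lies in $S_{v,\sigma}$ if $v\in Q$. In case (b) the guards are the singletons. In case (a), identify $\mathcal V$ with the projective line over the field with $m-1$ elements. The guards are the images of one fixed subset under the elements of $\mathrm{PGL}_2$, counted with multiplicity. This group is $2$-transitive. So in both cases a random guard contains a given member of $\mathcal V$ with probability $1/q$, and any two given members with a common probability $p_2\le1/q^2$.

Let $\Omega$ consist of equally many copies of each test and equally many copies of each guard, so that the guards form a fraction $\eta$ of $\Omega$.

Each set contains a fraction $p|Y'|/|Y|=1/q$ of the tests and a fraction $1/q$ of the guards. Each guard lies in $|Q||\Sigma|=M/q$ sets. For a test, each pair in $Y'\times\Sigma'$ accounts for $b|\Sigma|/|\Sigma'|$ sets, so the test lies in $b|Y'||\Sigma|=M/q$ sets. Thus the system is regular with ratio $q$, and it has polynomial size. In case (b) the numbers of tests and guards are constant multiples of $|Y|$, so a constant number of copies suffices. Then $s=|\Omega|/m$ and $t=|\Sigma|$ are bounded in terms of $\eta$.

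\subsection{Completeness and Soundness}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Suppose that a labeling satisfies all edges. For each $v=(x,j)$ take the set $S_{v,\sigma}$, where $\sigma$ is the label of $x$. In any star the chosen labels project to the same pair. Hence each test lies in exactly $b|Y'|=m/q$ chosen sets, and so does each guard. The $m$ functions $\phi_{v,\sigma}$ therefore sum to zero.

Now suppose that the value is at most $\nu$. Let $z$ have at most $K$ nonzero entries, where $m\le K\le3m$, and put $f=\sum z_{v,\sigma}\phi_{v,\sigma}$. If $\one^Tz=0$ there is nothing to prove, so we scale $z$ to have $\one^Tz=K$. We must show that $\av f^2\ge(1-\eta)^2\gamma K$, and we may assume that $\av f^2\le\gamma K$.

The \emph{list} of $v$ is the set of labels $\sigma$ with $z_{v,\sigma}\ne0$. Let $\ell_v$ be its size and let $\bar z_v=\sum_\sigma z_{v,\sigma}$. Then $\sum_v\ell_v\le K$ and $\sum_v\bar z_v=K$.

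\emph{Step 1: the guards spread the weight.} At a guard $Q$ we have $f=q\sum_{v\in Q}(\bar z_v-K/m)$. The numbers $\bar z_v-K/m$ sum to zero, so the average of $f^2$ over the guards is
\[
q^2\Bigl(\frac1q-p_2\Bigr)\sum_v\Bigl(\bar z_v-\frac Km\Bigr)^2\ge\gamma\sum_v\Bigl(\bar z_v-\frac Km\Bigr)^2 .
\]
This average is at most $\gamma K/\eta$. Hence
\begin{equation}\label{eq:spread}
\sum_v\bar z_v^2\le\frac K\eta+\frac{K^2}m\le\frac{2K}\eta .
\end{equation}

\emph{Step 2: few stars have a collision.} Call a star \emph{bad} if two of its members have labels in their lists that project to the same pair, and \emph{good} otherwise. Choose $c$ and $y$ uniformly. The star of $y$ is $\{(x_j,j):j\in[r]\}$, where the $x_j$ are independent uniform neighbors of $y$. At most $3m/L$ members of $\mathcal V$ have $\ell_v>L$, and each lies in the star with probability $r/m$. So the star contains one of them with probability at most $3r/L$.

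Fix $j\ne j'$. Let $P_{jj'}$ be the probability that members $j$ and $j'$ both have lists of size at most $L$ and that the projections of these lists meet. Label each $x$ by a random label from the list of $(x,j)$. For each $y$, pick a random neighbor $x'$ and a random label $\sigma$ from the list of $(x',j')$, and label $y$ by $\pi_{x'y}(\sigma)$. Use arbitrary labels where a list is empty. In expectation this satisfies at least a fraction $P_{jj'}/L^2$ of the edges, so $P_{jj'}\le L^2\nu$. By~\eqref{eq:params}, a random star is bad with probability at most $\eta^3/8$.

Let $\mathcal B_c\subseteq\mathcal V$ be the union of the bad stars under $c$. Then $\E_c|\mathcal B_c|\le\eta^3m/8$. By Cauchy--Schwarz and~\eqref{eq:spread},
\begin{equation}\label{eq:bad}
\E_c\sum_{v\in\mathcal B_c}|\bar z_v|\le\sqrt{\frac{\eta^3m}8\cdot\frac{2K}\eta}\le\frac{\eta K}2 .
\end{equation}

\emph{Step 3: good stars do not cancel.} Fix $c$ and $Y'$, and let $g$ be random. At the test $(c,Y',g)$ we have $f=q\sum_{y\in Y'}Z_y-K$. Here $Z_y$ is the total weight $z_{v,\sigma}$ of those sets that contain the test and have $v$ in the star of $y$. Each $Z_y$ is a sum of functions of the single values $g(y,\sigma')$. By pairwise independence the $Z_y$ are uncorrelated, so $\E_gf^2\ge q^2\sum_{y\in Y'}\Var Z_y$.

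Suppose that the star of $y$ is good. Each pair $(y,\sigma')$ that is hit by a list is then hit by the list of only one member. Let $j(\sigma')$ be the index of this member and $a_{\sigma'}$ the total weight of its labels that project there. Then $Z_y=\sum_{\sigma'}a_{\sigma'}\one[j(\sigma')\in g(y,\sigma')]$, with the sum over the pairs that are hit. The indicators are pairwise independent with mean $p$. Using $a^2\ge2a-1$,
\[
\Var Z_y=p(1-p)\sum_{\sigma'}a_{\sigma'}^2\ge p(1-p)\sum_{v\text{ in the star}}(2\bar z_v-\ell_v).
\]
For bad stars we use $\Var Z_y\ge0$. A given $y$ lies in $Y'$ with probability $1/(qp)$, and $q^2p(1-p)/(qp)=\gamma$. So, by~\eqref{eq:bad}, the average of $f^2$ over the tests is at least
\[
\gamma\,\E_c\sum_{v\notin\mathcal B_c}(2\bar z_v-\ell_v)\ge\gamma\,(2K-\eta K-K)=(1-\eta)\gamma K .
\]
The tests form a fraction $1-\eta$ of $\Omega$, which completes the proof.
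\end{proof}

\section{Proofs for the Algorithms}\label{app:alg}

In this appendix $\OPT$ is the optimal value of $F(\lambda-x)$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\rho=(\kappa(D)-1)/2$, and let $A$ be the matrix with columns $\psi_i/\sqrt{2n}$. Then
\[
F(\Delta)=\norm\Delta^2+(\one^T\Delta)^2+\norm{A\Delta}^2,
\]
and each column of $A$ has squared norm at most $\rho$.

\emph{Guessing.} Let $\Lambda$ be the sum of the $n-1-k$ smallest numbers $\lambda_i^2$. Proposition~\ref{prop:error} gives $\Lambda\le\OPT\le\frac{3n}2\Lambda$. If $\Lambda=0$ we return $x=\lambda$. Otherwise, one of $O(\log n)$ trials gives a number $\beta$ with $\frac12\eps^2\sqrt\OPT\le\beta\le\eps^2\sqrt\OPT$.

Let $x^*$ be optimal and let $y^*$ be the indicator of its support. At most $4/\eps^4$ indices have $|\lambda_i-x_i^*|>\beta$. We guess these indices and their values $y^*_i$, and fix $y_i=y^*_i$ for them. Consider any other index. If $|\lambda_i|>\beta$, then $x_i^*\ne0$, and we fix $y_i=1$. If $|\lambda_i|\le\beta$, then $|x_i^*|\le2\beta$, and we impose $|\bar x_i|\le2\beta y_i$. There are $n^{O(1/\eps^4)}$ guesses. We try all of them and return the best result, so it suffices to analyze the correct one.

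\emph{Relaxation.} The objective of~\eqref{eq:relax} equals
\[
\sum_i\Bigl(\lambda_i^2-2\lambda_i\bar x_i+\frac{\bar x_i^2}{y_i}\Bigr)+\bigl(\one^T(\lambda-\bar x)\bigr)^2+\norm{A(\lambda-\bar x)}^2 .
\]
It is convex in $(\bar x,y)$, and all constraints are linear. The point $(x^*,y^*)$ is feasible and has value $\OPT$. In polynomial time we find a feasible point of value at most $(1+\eps)\OPT$. Put $\theta_i=\bar x_i/y_i$ if $\bar x_i\ne0$. If $\bar x_i=0$, put $\theta_i=0$ and reset $y_i=0$, which does not change the value. Every fractional coordinate of $y$ now has $0<|\theta_i|\le2\beta$. For \textsc{Selection}, $\theta_i\in\{0,\lambda_i\}$.

\emph{Rounding.} Keep $\theta$ fixed, let $\rho'=(1+\eps)\rho$, and define
\begin{equation}\label{eq:potential}
\Psi(y)=F(\lambda-y\odot\theta)+(1+\rho')\sum_iy_i(1-y_i)\theta_i^2 .
\end{equation}
Initially $\Psi(y)\le(1+\rho')(1+\eps)\OPT\le(1+\eps)^2(1+\rho)\OPT$.

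Suppose that $N\ge2+2/\eps$ coordinates are fractional. The vectors $\zeta$ supported on them with $\sum_i\zeta_i=0$ and $\sum_i\zeta_i/\theta_i=0$ form a space of dimension at least $N-2$. The trace of the form $\norm{A\zeta}^2$ on this space is at most $\rho N$. So a unit eigenvector $\zeta$ for its least eigenvalue has
\[
\norm{A\zeta}^2\le\frac{\rho N}{N-2}\le\rho' .
\]
Move the fractional coordinates to $y_i+\sigma\zeta_i/\theta_i$, for a real parameter $\sigma$. This preserves $\sum_iy_i$. Along this line $\Psi$ is a quadratic in $\sigma$ with leading coefficient
\[
F(\zeta)-(1+\rho')\norm\zeta^2=\norm{A\zeta}^2-\rho'\le0 .
\]
By concavity, at one end of the segment inside $[0,1]^{n-1}$ the potential is no larger than before. We move there, and one more coordinate becomes integral.

After fewer than $n$ steps, at most $4/\eps$ fractional coordinates remain. We set them to zero. The resulting $x$ is feasible, and it differs from $y\odot\theta$ by at most $8\beta/\eps$ in $\ell_1$ norm. On a coordinate vector, $F$ is at most $2+\rho\le2(1+\rho)$. The triangle inequality for $\sqrt F$ gives
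\[
\sqrt{F(\lambda-x)}\le\sqrt{\Psi(y)}+\frac{8\beta}\eps\sqrt{2(1+\rho)}\le(1+13\eps)\sqrt{(1+\rho)\OPT}.
\]
Since $1+\rho=(\kappa(D)+1)/2$, rescaling $\eps$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euclid}]
Let $z\in\{0,1\}^{n-1}$ indicate the dropped eigenvalues. Then $F(\lambda\odot z)=z^TQz$ for the positive semi-definite matrix
\[
Q_{ij}=\lambda_i\lambda_j\Bigl(\one[i=j]+\frac12+\frac n2\sum_au_i(a)^2u_j(a)^2\Bigr).
\]
Since $\lambda\ge0$, all entries of $Q$ are nonnegative, and some optimal $z$ has $\sum_iz_i=n-1-k$. Minimize the convex function $z^TQz+\sum_iQ_{ii}z_i$ over $z\in[0,1]^{n-1}$ with this sum. At the optimal integral point it is at most $2\,\OPT$, so we find a point of value at most $(2+\eps)\OPT$.

The function $\sum_{i\ne j}Q_{ij}z_iz_j+\sum_iQ_{ii}z_i$ is no larger than this objective, and it equals $F(\lambda\odot z)$ at integral points. It is concave along any line that raises $z_i$ and lowers $z_j$ by the same amount, because the leading coefficient is $-2Q_{ij}$. As $\sum_iz_i$ is an integer, a non-integral point has at least two fractional coordinates. We repeatedly move such a pair to the better end of its segment. This gives an integral point of value at most $(2+\eps)\OPT$.
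\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:paradox}]
Choose a rational square $q=r/b$ in $(1,\kappa)$. The $r$ cyclic intervals of length $b$ in $\mathbb Z_r$ form a regular system. Let $S_1$ and $S_2$ be consecutive intervals, so that $\av{\phi_1-\phi_2}^2=2q^2/r$. Apply Lemma~\ref{lem:basis} with a large $h$ divisible by $4b$. By~\eqref{eq:transfer} the kurtosis is at most $\kappa$.

Each class has size $n/r$. Let $k=n/(2r)$, an even integer. In class $1$ place $k$ eigenvalues $+1$ and $k/2$ eigenvalues $-2$. In class $2$ place $k$ eigenvalues $-1$ and $k/2$ eigenvalues $+2$. All other eigenvalues are zero. Each class sums to zero, so $F^\circ(\lambda)=6k$, and $\norm D_F^2=4F(\lambda)=O(k)$.

Every $x$ with at most $k$ nonzero entries has $\norm{\lambda-x}^2\ge2k$. Equality holds only if $x$ keeps the eigenvalues $\pm2$ unchanged, and this $x$ has $\one^T(\lambda-x)=0$. It is therefore the unique minimizer of $F_0(\lambda-x)$, and both algorithms return it. Its error satisfies
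\[
F^\circ(\lambda-x)=2k+\frac{k^2}2\av{\phi_1-\phi_2}^2\ge\frac{k^2}r=\frac{nk}{2r^2},
\]
and \eqref{eq:transfer} gives the claim. Since the minimizer is unique, the conclusion survives a sufficiently small perturbation that makes all eigenvalues distinct.
\end{proof}

\end{document}
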